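# How Many Participants Does Efficient Causal Excursion Effect Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimation of a causal excursion effect (CEE) in a micro-randomized trial weights each decision point by an inverse variance that must be learned from the participants. Existing theory for this estimator fixes the number $T$ of decision points and lets the number $n$ of participants grow, although $T$ often exceeds $n$. We ask how large $n$ must be when the outcome distribution may change arbitrarily over time. For the marginal CEE and outcomes with kurtosis at most $\kappa$, we show that the efficiency bound is uniformly attainable if and only if $Tq^n\to0$, where $q=\frac12\{1+\sqrt{(\kappa-1)/(\kappa+3)}\}$. When $Tq^n\to\lambda$ and decision points are independent, the best guaranteed probability of coming within a large multiple of the efficient standard error is $(1-e^{-\lambda})/\lambda$. The bound is attained by adding one screening step to cross-fitting. The estimator does not use $\kappa$, and its theory requires neither mixing conditions nor convergence rates for the nuisance estimators.

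## 1 Introduction

In a micro-randomized trial (MRT), each of $n$ participants is randomized at each of $T$ decision points, for instance to receive a smartphone prompt or not (Klasnja et al., 2015). The primary analysis usually estimates a marginal causal excursion effect (CEE), the average effect of one prompt on the outcome that follows it (Boruvka et al., 2018).

Cheng, Bell and Qian (2026) derived an efficiency bound for the CEE under working assumptions on serial dependence. They attain it by fitting an outcome regression and weighting each decision point by an estimated inverse variance. These weights distinguish their estimator from that of Shi and Dempsey (2023). Their theory lets $n$ grow with $T$ fixed. They also note that MRTs can have $T$ larger than $n$, and they report encouraging simulations with $n=30$ and $T$ up to $200$.

When the outcome distribution changes over time, a longer trial brings more unknown variances but no more data on any one of them. How many participants are then needed for the efficiency bound to be attainable by any estimator? To our knowledge this question has not been studied.

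We answer it for the marginal CEE. We leave the location, scale and shape of the outcome distribution free at every decision point, apart from a bound $\kappa$ on its kurtosis and a bound on the variance ratio between the two arms. There is a sharp threshold at

$$
n^\star=\frac{\log T}{\log(1/q)},\qquad q=q(\kappa)=\frac12\left(1+\sqrt{\frac{\kappa-1}{\kappa+3}}\right). \tag{1.1}
$$

If $n-n^\star\to\infty$, an explicit estimator is asymptotically equivalent to the oracle that knows every variance. If $n-n^\star\to-\infty$, no estimator comes within any constant factor of the oracle. We also find the exact limit in between. In particular, efficient estimation remains possible with $T$ exponentially large in $n$.

Estimating a common mean under many unknown variances goes back to Neyman and Scott (1948), who treated Gaussian data. Carroll and Cline (1988) showed that weights estimated from a fixed number of replicates can cause inconsistency under skewness. Altonji and Segal (1996) removed the analogous bias by sample splitting. Chierichetti et al. (2014), Liang and Yuan (2020), Devroye et al. (2023) and Compton and Valiant (2024) study one observation per variance under normality or symmetry, where the oracle is generally out of reach. A standard small-ball argument (cf. Mendelson, 2015) and a union bound keep all $T$ sample variances above a fixed fraction of their true values once $n\ge C\kappa\log T$, which suggests the order $\log T$. Our contributions are the exact threshold, its necessity for all estimators, the limit at the threshold, and full efficiency all the way down to it.

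Section 2 sets up the problem. Section 3 presents the threshold and the estimator. Section 4 gives the asymptotic theory for general nuisance estimators. Section 5 evaluates the threshold numerically, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation and Definition

### 2.1 MRT Data Structure

We observe $n$ independent copies of $(X_1,A_1,Y_2,\ldots,X_T,A_T,Y_{T+1})\sim P$, where $X_t$ denotes covariates, $A_t\in\{0,1\}$ the treatment, and $Y_{t+1}$ the proximal outcome. The history $H_t$ consists of everything observed before $A_t$. Participants are always available for randomization. The probabilities $p_t=P(A_t=1\mid H_t)$ are known and lie in $[\tau,1-\tau]$ for a constant $\tau>0$.

We write $[T]=\{1,\ldots,T\}$ and use $\mathbb P_n$ for the average over participants. In asymptotic statements $n\to\infty$, and both $T$ and $P$ may depend on $n$. The statements are therefore uniform over the laws considered. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $T$ or $P$.

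### 2.2 Causal Excursion Effect and Its Efficiency Bound

The marginal CEE at time $t$ is $E\{Y_{t+1}(\bar A_{t-1},1)-Y_{t+1}(\bar A_{t-1},0)\}$, where $\bar A_{t-1}=(A_1,\ldots,A_{t-1})$. Under consistency, no interference and sequential randomization, it equals $E(W_tY_{t+1})$ with $W_t=(A_t-p_t)/\{p_t(1-p_t)\}$. We work in the model

$$
E(W_tY_{t+1})=\beta^\star,\qquad t\in[T]. \tag{2.1}
$$

For a working outcome regression $\mu(h,a)$, define

$$
\begin{aligned}
\xi_t(\mu)&=W_t\{Y_{t+1}-(1-p_t)\mu(H_t,1)-p_t\mu(H_t,0)\}\\
&=\mu(H_t,1)-\mu(H_t,0)+W_t\{Y_{t+1}-\mu(H_t,A_t)\},
\end{aligned} \tag{2.2}
$$

and let $\phi_t(\mu)=\xi_t(\mu)-\beta^\star$. Since $E(W_t\mid H_t)=0$, we have $E\phi_t(\mu)=0$ for every integrable $\mu$. Cheng, Bell and Qian (2026) call this property *global robustness*.

Given nonrandom regressions $\mu_t'$ and weights $d_t'>0$, the *oracle estimator* is

$$
\tilde\beta=\frac1{\mathcal I}\sum_{t=1}^Td_t'\,\mathbb P_n\xi_t(\mu_t'),\qquad \mathcal I=\sum_{t=1}^Td_t'. \tag{2.3}
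$$

If the $\phi_t(\mu_t')$ are uncorrelated and $d_t'=1/\mathrm{Var}\,\phi_t(\mu_t')$, then $\tilde\beta$ is unbiased with variance $1/(n\mathcal I)$. When $\mu_t'$ is the true outcome regression, this is the efficiency bound of Cheng, Bell and Qian under their working assumptions.

### 2.3 Nonstationary Outcome Distributions

Let $m_t(a)$ and $\sigma_{ta}^2$ be the mean and variance of $Y_{t+1}$ given $A_t=a$, and let $\sigma_t=\max(\sigma_{t0},\sigma_{t1})$. Fix $\kappa>1$ and $\gamma>1$.

**Assumption 2.1.** For all $t$ and $a$, we have $0<\sigma_{ta}\le\gamma\sigma_{t,1-a}<\infty$ and $E[\{Y_{t+1}-m_t(a)\}^4\mid A_t=a]\le\kappa\sigma_{ta}^4$.

The assumption does not relate different decision points. We state the threshold for a fixed constant randomization probability $p_t=p$ and two classes of laws.

- $\mathcal P$ contains the laws that satisfy (2.1) and Assumption 2.1 and have uncorrelated $\phi_t(m_t)$. Serial dependence is otherwise unrestricted.
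- $\mathcal P_{\rm ind}\subset\mathcal P$ contains those with no covariates and with $(A_t,Y_{t+1})$ independent across $t$.

On these classes we take $\mu_t'=m_t$ and $d_t'=1/v_t$, where $v_t=\sigma_{t1}^2/p+\sigma_{t0}^2/(1-p)$. On $\mathcal P_{\rm ind}$ both working assumptions of Cheng, Bell and Qian hold and $m_t$ is the true regression, so $1/(n\mathcal I)$ is exactly their bound. Section 4 covers history-dependent regressions and randomization probabilities.

## 3 A Sharp Threshold for Efficient Estimation

### 3.1 The Threshold

Throughout, $q$ is given by (1.1). As is usual in efficiency theory, we use truncated squared error.

**Theorem 3.1 (Threshold).** *Let $\mathcal Q$ be either $\mathcal P$ or $\mathcal P_{\rm ind}$. For a sequence of estimators $\hat\beta$, put*

$$
\mathcal R(\hat\beta)=\sup_{M>0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal Q}E\min\{n\mathcal I(\hat\beta-\beta^\star)^2,M\}.
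$$

*(i) If $Tq^n\to0$, Algorithm 1 below with its default nuisance estimators satisfies $\sqrt{n\mathcal I}(\hat\beta-\tilde\beta)=o_P(1)$ uniformly over $\mathcal Q$, and $\mathcal R(\hat\beta)\le1$.*

*(ii) Otherwise, $\mathcal R(\hat\beta)=\infty$ for every sequence of estimators.*

The next theorem describes the transition. Allowing randomized estimators, define

$$
\mathcal S_{n,T}(M)=\sup_{\hat\beta}\ \inf_{P\in\mathcal P_{\rm ind}}P\big(\sqrt{n\mathcal I}\,|\hat\beta-\beta^\star|\le M\big).
$$

**Theorem 3.2 (Critical window).** *(i) For all $n$, $T$ and $M<\infty$,*

$$
\mathcal S_{n,T}(M)\le\frac{1-(1-q^n)^T}{Tq^n}. \tag{3.1}
$$

*(ii) If $Tq^n\to\lambda\in(0,\infty)$, then*

$$
\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal S_{n,T}(M)=\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal S_{n,T}(M)=\frac{1-e^{-\lambda}}{\lambda}.
$$

**Remark 3.3 (Origin of the threshold).** The constant $q$ is the largest probability that a distribution with kurtosis at most $\kappa$ can put on one value. Think of an engagement outcome that is usually zero. With probability $q^n$, every participant reports the usual value, and a noisy decision point looks nearly noiseless. Up to about $Tq^n$ such spuriously precise points are expected. A truly precise point that is hidden among $N$ spurious ones can be picked out with probability $1/(1+N)$. The limit in Theorem 3.2 is the mean of this quantity for $N\sim\mathrm{Poisson}(\lambda)$.

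The proof of (3.1) uses a single decision point with a very small variance. The loss of efficiency also occurs with many precise points, smooth densities, and a bounded range of variances.

**Theorem 3.4 (Bounded variance ratio).** *Let $\kappa\ge3$, $R\ge1$ and $N=\min(T,R)q^n$. There is $c=c(\kappa,\gamma,p)>0$ such that, whenever $N\ge1024$, every estimator satisfies*

$$
P\{n\mathcal I(\hat\beta-\beta^\star)^2\ge c\sqrt N\}\ge1/4
$$

*for some $P\in\mathcal P_{\rm ind}$ with $\max_tv_t\le R\min_tv_t$.*

### 3.2 An Estimator Achieving the Efficiency Bound

For $B\subset[n]$, let $\mathrm{RSS}_t(B)=\min_{c_0,c_1}\sum_{i\in B}(Y_{i,t+1}-c_{A_{it}})^2$ be the within-arm sum of squares. Let $\hat s_t^2=\mathrm{RSS}_t([n])/n$.

> **Algorithm 1 (Screened cross-fitting).**
>
> **Step 1.** Fix $K\ge7$ and split $[n]$ into folds $B_1,\ldots,B_K$ whose sizes differ by at most one. From each training set $B_k^c$, compute the arm means $\hat m_{kt}(a)$ and $\hat s_{kt}^2=\mathrm{RSS}_t(B_k^c)/|B_k^c|$.
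>
> **Step 2.** Using only $B_k^c$, obtain a regression $\hat\mu_{kt}$ and a weight $\hat d_{kt}$ for each $t$. By default, $\hat\mu_{kt}=\hat m_{kt}$, and $1/\hat d_{kt}$ is the training average of $W_t^2\{Y_{t+1}-\hat m_{kt}(A_t)\}^2$. If an arm is empty in $B_k^c$ or $\hat s_{kt}=0$, set $\hat d_{kt}=0$ and $\hat\mu_{kt}=0$.
>
> **Step 3.** With $\rho=n^{-2}T^{-1/3}$, set $\bar d_{kt}=\hat d_{kt}\,\mathbb 1(\hat s_{kt}^2>\rho\hat s_t^2)$.
>
> **Step 4.** Let $\hat{\mathcal I}=n^{-1}\sum_k|B_k|\sum_t\bar d_{kt}$ and return
> $$\hat\beta=\frac1{n\hat{\mathcal I}}\sum_{k=1}^K\sum_{i\in B_k}\sum_{t=1}^T\bar d_{kt}\,\xi_{it}(\hat\mu_{kt}),$$
> with $\hat\beta=0$ if $\hat{\mathcal I}=0$.

**Remark 3.5 (The screening step).** Step 3 drops a decision point from a fold when the held-out participants show that its training variance was far too small. It uses held-out outcomes, so it gives up exact unbiasedness of the estimating function. The choice of $\rho$ makes the resulting bias negligible while still removing the harmful weights. With this choice, our bounds close when each training set contains more than $5/6$ of the participants, which is why $K\ge7$.

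### 3.3 Comparison with Existing Estimators

Without Step 3, Algorithm 1 is a version of the cross-fitted estimator of Cheng, Bell and Qian with $t$-specific nuisance fits. They center second moments at an initial estimate of $\beta^\star$, whereas we center at the arm means. Cross-fitting (Chernozhukov et al., 2018) removes the bias identified by Carroll and Cline (1988), but it does not by itself reach the threshold.

**Proposition 3.6 (Cross-fitting alone is not enough).** *Let $K$ divide $n$, and use Algorithm 1 with the default nuisance estimators but with $\rho=0$. If $Tq^{n(1-1/K)}\to\infty$, then for all large $n$ there is $P\in\mathcal P_{\rm ind}$ with $P\{n\mathcal I(\hat\beta-\beta^\star)^2\ge cT\}\ge c$.*

The unscreened estimator therefore needs, asymptotically, at least $K/(K-1)$ times as many participants as the screened one.

## 4 Asymptotic Theory for General Nuisance Estimators

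We now allow history-dependent $p_t$, arbitrary learners in Step 2, and arbitrary serial dependence. Write $\|\mu\|^2=\sum_a\int\mu(h,a)^2\,dP_{H_t}(h)$ and $w_t=\sigma_t^{-2}/\sum_u\sigma_u^{-2}$.

**Assumption 4.1.** There are a constant $L$ and nonrandom $\mu_t'$ and $d_t'$ such that the following hold.

(i) Whenever $\hat d_{kt}\ne0$, we have $0<\hat d_{kt}\le L/\hat s_{kt}^2$ and $|\hat\mu_{kt}(h,a)-\hat m_{kt}(a)|\le L\hat s_{kt}$ for all $h,a$.

(ii) $L^{-1}\le\sigma_t^2d_t'\le L$ and $|\mu_t'(h,a)-m_t(a)|\le L\sigma_t$ for all $h,a$.

(iii) For each $k$, $\sum_tw_tE\min(1,\Delta_{kt})\to0$, where $\Delta_{kt}=\sigma_t^2|\hat d_{kt}-d_t'|+\|\hat\mu_{kt}-\mu_t'\|/\sigma_t$.

Part (i) can be enforced by clipping the output of any learner. Part (iii) requires convergence only on a weighted average over $t$, at no particular rate, and to limits that may be misspecified. The default estimators satisfy the assumption on $\mathcal P$; see Appendix D.

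Let $\Lambda\ge1$ be the smallest number such that $\mathrm{Var}\{\sum_tc_t\phi_t(\mu_t')\}\le\Lambda\sum_tc_t^2\mathrm{Var}\,\phi_t(\mu_t')$ for all real $c_t$. It equals one for uncorrelated scores, and we do not require it to be bounded. Let $D_t=\{\hat s_t^2\le n^{-3}\sigma_t^2\}$ be the event that $t$ is spuriously precise, and let $D=\bigcup_tD_t$.

**Theorem 4.2 (Equivalence to the oracle).** *Suppose (2.1) and Assumptions 2.1 and 4.1 hold. Let*

$$
\mathcal E_n=\Big|\frac{\hat{\mathcal I}}{\mathcal I}-1\Big|+\sqrt{\frac{n\mathcal I}{\Lambda}}\,|\hat\beta-\tilde\beta|.
$$

*(i) We have $\max_tP(D_t)\le\{1+o(1)\}q^n$. If $Tq^n=O(1)$, then $\mathcal E_n\mathbb 1(D^c)=o_P(1)$. In particular, $\mathcal E_n=o_P(1)$ if $Tq^n\to0$.*

*(ii) If the laws of $\{Y_{t+1}-m_t(a)\}/\sigma_{ta}$ given $A_t=a$ have densities bounded by a common constant, then $\mathcal E_n=o_P(1)$ for every sequence $T$.*

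Suppose the learners converge to the true regressions and inverse variances and the scores are uncorrelated. Part (i) then extends the efficiency result of Cheng, Bell and Qian for the marginal CEE from fixed $T$ to $T=o(q^{-n})$. Part (ii) shows that the threshold is caused by outcomes that are close to having an atom.

For inference, let $U=\sum_td_t'\phi_t(\mu_t')$ and use the participant-level sandwich estimator

$$
\widehat{\rm se}^{\,2}=(n\hat{\mathcal I})^{-2}\sum_k\sum_{i\in B_k}\Big[\sum_t\bar d_{kt}\{\xi_{it}(\hat\mu_{kt})-\hat\beta\}\Big]^2 .
$$

**Corollary 4.3 (Asymptotic normality).** *In Theorem 4.2, suppose that $Tq^n\to0$ or that the density condition holds. If $\mathrm{Var}\,U\ge c\Lambda\mathcal I$ and $EU^4\le C(\mathrm{Var}\,U)^2$, then $(\hat\beta-\beta^\star)/\widehat{\rm se}\to N(0,1)$ in distribution. Both conditions on $U$ hold if $E(W_tY_{t+1}\mid H_t)=\beta^\star$ and $d_t'=1/\mathrm{Var}\,\phi_t(\mu_t')$ for all $t$.*

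## 5 Numerical Illustration

Table 1 evaluates (1.1). The threshold is roughly $\kappa\log T$ for large $\kappa$, so it is far more sensitive to the kurtosis than to the length of the trial.

**Table 1.** The threshold $n^\star$, rounded to the nearest integer.

| $\kappa$ | $q$ | $T=30$ | $T=200$ | $T=1000$ |
|---|---|---|---|---|
| 3 | 0.789 | 14 | 22 | 29 |
| 10 | 0.916 | 39 | 60 | 79 |
| 30 | 0.969 | 107 | 167 | 217 |

The Drink Less trial analyzed by Cheng, Bell and Qian has $n=349$ and $T=30$. It lies well above the threshold even for $\kappa=30$, where $Tq^n<0.001$. Their simulation design with $n=30$ and $T=200$ lies above the threshold for $\kappa=3$ but below it for $\kappa=10$. In the latter case the right side of (3.1) is $0.07$. This is a worst-case statement, so it does not conflict with their favorable results for Gaussian errors.

## 6 Discussion

When nothing links the outcome distributions at different decision points, the efficiency bound for the marginal CEE is attainable exactly when $Tq^n\to0$. Above the threshold, the weights can be learned separately at each decision point at no first-order cost. Below it, a guarantee of efficiency must rest on a further assumption, such as smoothness in $t$, a limited range of variances, or bounded standardized densities.

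Our positive results are asymptotic, and we have not tuned $\rho$ or $K$ for finite samples. The exact limit in Theorem 3.2 is proved for independent decision points. If the variance ratio is known to be at most $R$, Theorem 3.4 rules out efficiency when $\min(T,R)q^n\to\infty$, but we have not determined the exact boundary in $(n,T,R)$. Limited availability, moderated effects, the log link and unbounded variance ratios between arms remain to be treated, and they may change the constant $q$.

# Appendix

Appendix A bounds the probability of a small sample variance. Appendix B proves the results of Section 4. Appendix C proves the impossibility results, and Appendix D completes Theorems 3.1 and 3.2.

## A Lower Tails of Sample Variances

**Lemma A.1.** *There is $C_0=C_0(\kappa)$ such that every $\varepsilon$ with $E\varepsilon=0$, $E\varepsilon^2=1$ and $E\varepsilon^4\le\kappa$ satisfies, for all $x\in\mathbb R$ and $h\ge0$,*

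$$
P(|\varepsilon-x|\le h)\le\omega(h):=\min(1,q+C_0h^2).
$$

*Proof.* First suppose $\varepsilon$ has an atom of mass $u\ge1/2$ at $x$, and put $y=x^2$. The Cauchy–Schwarz inequality on $\{\varepsilon\ne x\}$ gives $u^2y\le(1-u)(1-uy)$, so $y\le(1-u)/u\le1$. It also gives

$$
E\varepsilon^4\ge uy^2+\frac{(1-uy)^2}{1-u}.
$$

The derivative of the right side in $y$ is $2u(y-1)/(1-u)\le0$. Substituting $y=(1-u)/u$ yields $\kappa\ge1/\{u(1-u)\}-3$. Since $q(1-q)=1/(\kappa+3)$ and $q>1/2$, every atom has mass at most $q$.

Now let $h\le1/2$, and let $F=\{|\varepsilon-x|\le h\}$ have positive probability. Replace $\varepsilon$ on $F$ by $E(\varepsilon\mid F)$. The new variable has mean zero, variance at least $1-h^2$, and fourth moment at most $\kappa$ by Jensen's inequality. It has an atom of mass at least $P(F)$, so $P(F)\le q(\kappa/(1-h^2)^2)$. The function $q(\cdot)$ is Lipschitz on $[\kappa,16\kappa/9]$, which proves the claim. Taking $C_0\ge2$ covers $h>1/2$. ∎

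Let $\mathbf A_t=(A_{it})_{i\in[n]}$. Given $\mathbf A_t$, the outcomes at time $t$ are independent, and identically distributed within each arm.

**Lemma A.2.** *Under Assumption 2.1, the following hold uniformly in $t$ and in nonrandom $B\subset[n]$ with $|B|=m$.*

*(i) $P(D_t)\le\{1+o(1)\}q^n$.*

*(ii) There is $x_0>0$ such that $P\{\mathrm{RSS}_t(B)\le x_0m\sigma_t^2\mid\mathbf A_t\}\le4q^{0.98m}$.*

*(iii) Under the density condition of Theorem 4.2(ii), for each fixed $j>0$ the moment $E[\{\mathrm{RSS}_t(B)/(m\sigma_t^2)\}^{-j}\mid\mathbf A_t]$ is bounded by a constant for all large $m$.*

*Proof.* (i) On $D_t$, any two standardized outcomes in the same arm differ by at most $h=\sqrt2\gamma/n$. Consider $l\ge1$ independent copies of a standardized outcome $\varepsilon$, and put $f(x)=P(|\varepsilon-x|\le h)$. Their range is at most $h$ with probability at most $Ef(\varepsilon)^{l-1}$.

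Two intervals of probability above $1/2$ must intersect. Hence $\{x:f(x)>1/2\}$ has diameter at most $2h$, and so has probability at most $\omega(h)$. It follows that $Ef(\varepsilon)^{l-1}\le\omega(h)^l+2^{1-l}$. Writing $n_0,n_1$ for the arm sizes, we obtain

$$
P(D_t\mid\mathbf A_t)\le\omega(h)^n\prod_{a=0,1}\{1+2(2q)^{-n_a}\},
$$

which also holds if an arm is empty. Here $\omega(h)^n=q^n\{1+O(1/n)\}$. The product is at most $9$ and tends to one in probability, because $2q>1$ and $P(A_t=a)\ge\tau$. Taking expectations proves (i).

(ii) Let $x\le1/4$. If $\mathrm{RSS}_t(B)\le xm\sigma_t^2$, at most $m\sqrt x$ residuals exceed $x^{1/4}\sigma_t$ in absolute value. So there is a subset of size $m-\lfloor m\sqrt x\rfloor$ in which standardized outcomes from the same arm differ by at most $2\gamma x^{1/4}$. For a fixed subset, condition on its first member in each arm and apply Lemma A.1 to the other members. A union bound over subsets gives

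$$
P\{\mathrm{RSS}_t(B)\le xm\sigma_t^2\mid\mathbf A_t\}\le e^{m\mathsf H(\sqrt x)}\,\omega(2\gamma x^{1/4})^{m(1-\sqrt x)-2}, \tag{A.1}
$$

where $\mathsf H$ is the binary entropy function. We have $\omega^{-2}\le4$. As $x\to0$, the quantity $e^{\mathsf H(\sqrt x)}\omega(2\gamma x^{1/4})^{1-\sqrt x}$ tends to $q<q^{0.98}$. This proves (ii).

(iii) Now (A.1) holds with $\omega(h)=\min(1,Ch)$. For $m\ge20$ and $x$ below a positive constant, its right side is at most $2^m(Cx^{1/4})^{0.4m}\le x^{m/20}$. Integrating this tail bound proves (iii). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

The bound on $P(D_t)$ is Lemma A.2(i). We prove the remaining claims of (i) and (ii) together. In case (ii), take $D$ to be the empty event.

The assumptions and conclusions are invariant under a change of units, so assume $\sum_t\sigma_t^{-2}=1$. Then

$$
w_t=\sigma_t^{-2}\le1,\qquad\sum_t\sqrt{w_t}\le\sqrt T,\qquad L^{-1}\le\mathcal I\le L.
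$$

Define

$$
e_{it}=\frac{Y_{i,t+1}-m_t(A_{it})}{\sigma_t},\quad M_t=1+\max_{i\in[n]}|e_{it}|,\quad\theta_t=\frac{\hat s_t^2}{\sigma_t^2},\quad\theta_{kt}=\frac{\hat s_{kt}^2}{\sigma_t^2}.
$$

Then $\theta_t\le M_t^2$, $\theta_{kt}\le M_t^2$ and $EM_t^4\le Cn$. Taking expectations in (2.2) with $\mu=m_t$ gives $|m_t(1)-m_t(0)-\beta^\star|\le\sigma_t/\tau$. Hence (2.2) and Assumption 4.1 imply

$$
E\phi_t(\mu_t')^4\le C\sigma_t^4,\qquad|\phi_{it}(\hat\mu_{kt})|\le C\sigma_tM_t\ \text{ whenever }\hat d_{kt}\ne0. \tag{B.1}
$$

Let $\theta_0=x_0/2$. For each $i$, the event $\{\theta_{kt}\le\theta_0\}$ implies the event in Lemma A.2(ii) with $B=B_k^c\setminus\{i\}$. The latter event is independent of $e_{it}$ given $\mathbf A_t$, and $|B|\ge6n/7-2$. Since $M_t\le\sum_i(1+|e_{it}|)$ and $0.98\cdot6/7=0.84$,

$$
P(\theta_{kt}\le\theta_0)\le E\{M_t\mathbb 1(\theta_{kt}\le\theta_0)\}\le Cnq^{0.84n}. \tag{B.2}
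$$

We compare $\bar d_{kt}$ with a weight that depends only on the training data. Put $d^\circ_{kt}=\hat d_{kt}\mathbb 1(\theta_{kt}>\theta_0)$ in case (i), and $d_{kt}^\circ=\hat d_{kt}$ in case (ii).

**Step 1: The effect of screening.** Let $R_k=\sum_t|\bar d_{kt}-d_{kt}^\circ|\sigma_tM_t$. We claim that

$$
E\{R_k\mathbb 1(D^c)\}=O(n^{-2}). \tag{B.3}
$$

In case (i), the two weights can differ in two ways.

First, we may have $\theta_0<\theta_{kt}\le\rho\theta_t$. Then $M_t^2>\theta_0/\rho$ and $\hat d_{kt}\le Lw_t/\theta_0$. The expected contribution to $R_k$ is at most

$$
C\sum_t\sqrt{w_t}\,E\{M_t\mathbb 1(M_t^2>\theta_0/\rho)\}\le C\sqrt T\,n\rho^{3/2}=Cn^{-2}.
$$

Second, we may have $\rho\theta_t<\theta_{kt}\le\theta_0$. On $D^c$ this implies $\hat d_{kt}\le Lw_tn^3/\rho=Lw_tn^5T^{1/3}$. By (B.2) and $T\le Cq^{-n}$, the expected contribution on $D^c$ is at most

$$
Cn^6T^{5/6}q^{0.84n}\le Cn^6q^{n/150}=O(n^{-2}).
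$$

In case (ii), the weights differ only if $\theta_{kt}\le\rho M_t^2$. Therefore

$$
|\bar d_{kt}-d^\circ_{kt}|\sigma_tM_t\le L\sqrt{w_t}\,\rho^{3/2}M_t^4\,\theta_{kt}^{-5/2}.
$$

Bound $M_t^4$ by $\sum_i(1+|e_{it}|)^4$. In the $i$th term, bound $\theta_{kt}$ from below by deleting participant $i$ from the sum of squares. Conditional independence and Lemma A.2(iii) give $E(M_t^4\theta_{kt}^{-5/2})\le Cn$. Summing over $t$ proves (B.3) in this case too.

**Step 2: The effect of estimating the nuisance functions.** For $i\in B_k$, put

$$
U_i=\sum_td_t'\phi_{it}(\mu_t'),\qquad U_i^\circ=\sum_td_{kt}^\circ\phi_{it}(\hat\mu_{kt}),\qquad\hat U_i=\sum_t\bar d_{kt}\phi_{it}(\hat\mu_{kt}).
$$

Given the training data, the differences $U_i^\circ-U_i$ for $i\in B_k$ are independent. They have conditional mean zero by global robustness. By (2.2),

$$
U_i^\circ-U_i=\sum_t(d_{kt}^\circ-d_t')\phi_{it}(\mu_t')-\sum_td_{kt}^\circ W_{it}\,g_{kt}(H_{it}),
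$$

where $g_{kt}=(1-p_t)(\hat\mu_{kt}-\mu_t')(\cdot,1)+p_t(\hat\mu_{kt}-\mu_t')(\cdot,0)$. The conditional variance of the first sum is controlled by the definition of $\Lambda$ and (B.1). The terms of the second sum are martingale differences, because $E(W_t\mid H_t)=0$. Thus

$$
E(U_i^\circ-U_i)^2\le C\Lambda\sum_tw_tE\Gamma_{kt}^2,\qquad\Gamma_{kt}=\sigma_t^2|d_{kt}^\circ-d_t'|+\sigma_t^2d_{kt}^\circ\frac{\|\hat\mu_{kt}-\mu_t'\|}{\sigma_t}.
$$

When $\hat d_{kt}\ne0$, we have $\|\hat\mu_{kt}-\mu_t'\|/\sigma_t\le C(1+|\bar e_0|+|\bar e_1|+\theta_{kt}^{1/2})$, where $\bar e_a$ is the training mean of $e_{it}$ in arm $a$. By Jensen's inequality given $\mathbf A_t$, this bound has a bounded fourth moment on the event that both arms occur. The factor $\sigma_t^2d^\circ_{kt}$ is bounded in case (i). In case (ii) it has a bounded twelfth moment by Lemma A.2(iii). Hölder's inequality therefore gives $E\Gamma_{kt}^3\le C$.

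Moreover, $\Gamma_{kt}\le C\Delta_{kt}$ on $\{\Delta_{kt}\le1,\ d_{kt}^\circ=\hat d_{kt}\}$. Applying Hölder's inequality on the complement of this event gives

$$
E\Gamma_{kt}^2\le C\{E\min(1,\Delta_{kt})+P(\theta_{kt}\le\theta_0)\}^{1/3}.
$$

By Jensen's inequality, Assumption 4.1(iii) and (B.2), $\sum_tw_tE\Gamma_{kt}^2\to0$. Summing within each of the $K$ folds, we obtain

$$
\sqrt n\,\mathbb P_n(U^\circ-U)=o_P(\sqrt\Lambda),\qquad\mathbb P_n(U^\circ-U)^2=o_P(\Lambda). \tag{B.4}
$$

Also $\sum_t|d_{kt}^\circ-d_t'|\le\sum_tw_t\Gamma_{kt}=o_P(1)$.

**Step 3: Conclusion.** By (B.1), $|\hat U_i-U_i^\circ|\le CR_k$ for $i\in B_k$. Since $\sigma_tM_t\ge1$, also $\sum_t|\bar d_{kt}-d_{kt}^\circ|\le R_k$. By (B.3), on $D^c$ the relations (B.4) hold with $\hat U$ in place of $U^\circ$, and $\sum_t\bar d_{kt}=\mathcal I+o_P(1)$ for each $k$. In particular, $\hat{\mathcal I}=\mathcal I+o_P(1)$ on $D^c$. Finally, whenever $\hat{\mathcal I}>0$,

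$$
\hat\beta-\beta^\star=\mathbb P_n\hat U/\hat{\mathcal I},\qquad\tilde\beta-\beta^\star=\mathbb P_nU/\mathcal I .
$$

Since $\mathbb P_nU=O_P(\sqrt{\Lambda/n})$, it follows that $\mathcal E_n\mathbb 1(D^c)=o_P(1)$. ∎

### B.2 Proof of Corollary 4.3

Keep the normalization above, and note that $P(D)\to0$. The fourth-moment condition gives $\sqrt n\,\mathbb P_nU/\sqrt{\mathrm{Var}\,U}\to N(0,1)$ by Lyapunov's theorem. It also gives $\mathbb P_nU^2/\mathrm{Var}\,U\to1$ in probability.

The bracket in the definition of $\widehat{\rm se}$ equals $\hat U_i-(\hat\beta-\beta^\star)\sum_t\bar d_{kt}$. By Step 3, its empirical mean squared distance from $U_i$ is $o_P(\Lambda)=o_P(\mathrm{Var}\,U)$. Slutsky's theorem proves the first claim.

If $E(W_tY_{t+1}\mid H_t)=\beta^\star$, the $\phi_t(\mu_t')$ are martingale differences. Then $\Lambda=1$, and inverse-variance weights give $\mathrm{Var}\,U=\mathcal I$. Burkholder's (1973) inequality states that $E(\sum_tZ_t)^4\le CE(\sum_tZ_t^2)^2$ for martingale differences $Z_t$. Together with Minkowski's inequality and (B.1), it gives $EU^4\le C(\sum_td_t'^2\sigma_t^2)^2\le C\mathcal I^2$. ∎

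## C Proofs of the Impossibility Results

A Bernoulli($r$) variable has kurtosis $1/\{r(1-r)\}-3$. This is at most $\kappa$ exactly when $r\in[1-q,q]$, with strict inequality in the interior. In all three constructions, $A_t\sim\mathrm{Bernoulli}(p)$, decision points are independent, and the noise $Z_t$ is independent of $(A_t,V_t)$.

### C.1 Proof of Theorem 3.2(i)

Fix $r\in(1-q,1/2)$ and small $\eta,s>0$. For $j\in[T]$, define $P_j$ by

$$
Y_{t+1}=t\eta A_t+V_t+sZ_t, \tag{C.1}
$$

where $Z_t$ is a uniform random sign, $V_j=0$, and $V_t\mid A_t\sim\mathrm{Bernoulli}\{r+(j-t)\eta A_t\}$ for $t\ne j$. The effect at every decision point is $j\eta$.

At $t=j$, the kurtosis is one and the arm variances are equal. At $t\ne j$, as $(\eta,s)\to0$, the kurtosis tends to a value below $\kappa$ and the ratio of arm variances tends to one. So $P_j\in\mathcal P_{\rm ind}$ for small $\eta$ and $s$.

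Under $P_j$ we have $\mathcal I\ge p(1-p)/s^2$. Given $\eta$, take $s$ so small that $Ms/\sqrt{np(1-p)}<\eta/2$. Success under $P_j$ then implies $G_j=\{|\hat\beta-j\eta|<\eta/2\}$, and the events $G_j$ are disjoint. Formula (C.1) does not involve $j$. We may therefore regard the $G_j$ as fixed events in the space of the variables $(A_{it},V_{it},Z_{it})$ and any auxiliary randomization.

On this space, let $Q$ be the law under which the $V_{it}$ are independent Bernoulli($r$) variables, independent of everything else. Let $F_j=\{V_{ij}=0\text{ for all }i\}$ and $\pi=Q(F_j)=(1-r)^n$. Coupling the Bernoulli variables shows that the sample law under $P_j$ is within $nT^2\eta$ of $Q(\cdot\mid F_j)$ in total variation. Therefore

$$
\min_jP_j(G_j)\le\frac1{T\pi}\sum_{j=1}^TQ(G_j\cap F_j)+nT^2\eta\le\frac{Q(\bigcup_jF_j)}{T\pi}+nT^2\eta.
$$

Here $Q(\bigcup_jF_j)=1-(1-\pi)^T$. Let $\eta\to0$ and then $r\to1-q$. ∎

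### C.2 Proof of Theorem 3.4

As in Liang and Yuan (2020), we hide the precise observations at random positions. Put

$$
T_0=\min(T,R),\qquad\ell=\sqrt{T_0},\qquad\epsilon=\frac{\sqrt N}{T_0},\qquad b^2=\frac{c_0T_0}{nT},
$$

where $c_0>0$ is a small constant. Note that $\epsilon\le N^{-1/2}\le1/2$ and $\epsilon^2q^{-n}=1/T_0$.

Label each decision point *precise* with probability $\epsilon$ and *noisy* otherwise, independently. For $\beta\in\{0,b\}$ and standard normal $Z_t$, generate outcomes as follows.

- At a precise point, $V_t=0$ and $Y_{t+1}=\beta A_t+Z_t$.
- At a noisy point, $V_t\mid A_t\sim\mathrm{Bernoulli}(1-q+\beta A_t/\ell)$ and $Y_{t+1}=\ell V_t+Z_t$.

Every labeling gives a law with CEE $\beta$. Since $b/\ell\le\sqrt{c_0}$, for small $c_0$ the Bernoulli parameters lie in $[1-q,q]$ and the arm variances satisfy Assumption 2.1. Adding independent Gaussian noise multiplies the excess kurtosis by a factor in $[0,1]$, so the kurtosis is at most $\max(\kappa,3)=\kappa$. All arm variances lie in $[1,1+T_0/4]\subset[1,R]$. Hence every such law belongs to the required class.

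Reveal $(A_{it},V_{it},Y_{i,t+1}-\ell V_{it})_{i\in[n]}$, which determines the data at time $t$. Let $Q_\beta^1$ and $Q_\beta^0$ be its laws at a precise and a noisy point, and let $Q_\beta=\epsilon Q_\beta^1+(1-\epsilon)Q_\beta^0$. As measures,

$$
Q_0\ge\tfrac12Q_0^0\ge\tfrac12q^nQ_0^1 .
$$

Consequently, for small $c_0$,

$$
\begin{aligned}
\chi^2(Q_b,Q_0)&\le4\epsilon^2q^{-n}\chi^2(Q_b^1,Q_0^1)+4\chi^2(Q_b^0,Q_0^0)\\
&\le\frac4{T_0}\big(e^{nb^2}-1\big)+4\big(e^{nb^2(\kappa+3)/\ell^2}-1\big)\le\frac{8c_0(\kappa+4)}T .
\end{aligned}
$$

Choose $c_0$ so that the total variation distance between $Q_b^{\otimes T}$ and $Q_0^{\otimes T}$ is at most $1/4$. Then for some $\beta\in\{0,b\}$, the event $\{|\hat\beta-\beta|\ge b/2\}$ has probability at least $3/8$, averaged over labelings.

By Chebyshev's inequality, there are fewer than $T\epsilon/2$ precise points with probability at most $4/(T\epsilon)\le4/\sqrt N\le1/8$. So some labeling with at least $T\epsilon/2$ precise points has error probability at least $1/4$. For this labeling $\mathcal I\ge p(1-p)T\epsilon/2$, and hence $n\mathcal Ib^2/4\ge c_0p(1-p)\sqrt N/8$. ∎

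### C.3 Proof of Proposition 3.6

Let $m=n-n/K$. Choose $r\in(1-q,1/2)$, depending on $n$, so that $\pi=(1-r)^m\ge q^m/2$. Then $T'=\lceil1/\pi\rceil\le T$ for large $n$. Let $V_t\sim\mathrm{Bernoulli}(r)$ be independent of $A_t$, and let $Z_t$ be a uniform sign. Set $Y_{t+1}=V_t+sZ_t$ for $t\le T'$ and $Y_{t+1}=Z_t$ otherwise. For small $s$, this law is in $\mathcal P_{\rm ind}$, with $\beta^\star=0$ and $\mathcal I\ge cT$.

Call $t\le T'$ *flat for $k$* if $V_{it}$ is constant within each arm on $B_k^c$. This has probability at most $4\pi$. Let $F_t$ be the event that all of the following hold:

1. $V_{it}=0$ for all $i\in B_1^c$.
2. Both arms occur in $B_1^c$, the signs $Z_{it}$ are nonconstant within each of them, and $t$ is not flat for any $k\ne1$.
3. The average of $W_{it}V_{it}$ over $B_1$ is at least $n^{-1/2}$ in absolute value.

The first condition has probability $\pi$. Given the first, the second has probability tending to one, and the third has probability bounded away from zero by the central limit theorem. So $P(F_t)\ge c\pi$.

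The events "$F_t$ occurs and no other $u\le T'$ is flat for any fold" are disjoint. Their union has probability at least $T'c\pi(1-4K\pi)^{T'}$, which is bounded away from zero. On the $t$th of these events, as $s\to0$, the weight $\hat d_{1t}$ diverges while all other weights and all $\xi_{iu}(\hat\mu_{ku})$ stay bounded. Hence $\hat\beta$ converges to the average in condition 3.

The variables $(A,V,Z)$ take finitely many values. For each $n$ we can therefore choose $s$ so small that $|\hat\beta|\ge n^{-1/2}/2$ on the whole union. There, $n\mathcal I\hat\beta^2\ge cT$. ∎

## D Proofs of Theorems 3.1 and 3.2(ii)

### D.1 Proof of Theorem 3.1

We first verify Assumption 4.1 for the default estimators on $\mathcal P$. Since $W_t^2\ge1$, we have $\hat d_{kt}\le1/\hat s_{kt}^2$. Also $\sigma_t^2\le v_t\le\sigma_t^2/\{p(1-p)\}$. Thus parts (i) and (ii) hold with $L=1/\{p(1-p)\}$.

By Chebyshev's inequality, the training averages of $\mathbb 1(A_{it}=a)e_{it}^j$ for $j=0,1,2$ are within $O_P(n^{-1/2})$ of their means. The bound is the same for every $t$ and $P$. The quantities $\{\hat m_{kt}(a)-m_t(a)\}/\sigma_t$ and $\sigma_t^2\hat d_{kt}$ are rational functions of these averages, with denominators bounded away from zero at the means. Hence $\max_tE\min(1,\Delta_{kt})\to0$, which gives part (iii).

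If $Tq^n\to0$, Theorem 4.2(i) with $\Lambda=1$ gives $\sqrt{n\mathcal I}(\hat\beta-\tilde\beta)=o_P(1)$ along every sequence of laws in $\mathcal P$. The function $x\mapsto\min(x^2,M)$ is bounded and Lipschitz, and $E\{n\mathcal I(\tilde\beta-\beta^\star)^2\}=1$. Therefore $\mathcal R(\hat\beta)\le1$.

Otherwise, $Tq^n\to\lambda\in(0,\infty]$ along a subsequence. Along it, the right side of (3.1) tends to $a=(1-e^{-\lambda})/\lambda<1$, with $a=0$ if $\lambda=\infty$. Apply (3.1) with $\sqrt M$ in place of $M$. The limiting worst-case risk truncated at $M$ is then at least $M(1-a)$, so $\mathcal R(\hat\beta)=\infty$. ∎

### D.2 Proof of Theorem 3.2(ii)

The upper bound follows from (3.1). For the lower bound, we build a short list of candidates, in the spirit of list decoding (Charikar et al., 2017). We prune the list by comparing intervals, in the spirit of Lepski (1991).

Fix an integer $J$. Split $[T]$ into $J$ blocks whose sizes differ by at most one. Apply Algorithm 1 with the default estimators to each block separately, obtaining $\hat\beta_j$ and $\hat{\mathcal I}_j$. Let $\mathcal I_j$ be the sum of $1/v_t$ over block $j$. Let $C_j$ be the closed interval with center $\hat\beta_j$ and half-width $2J(n\hat{\mathcal I}_j)^{-1/2}$, possibly infinite.

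Scan the intervals in order of increasing length, and keep each one that is disjoint from all those already kept. Return the center of a kept interval chosen uniformly at random.

Call a block *clean* if none of its events $D_t$ occurs. Let $j^\star$ maximize $\mathcal I_j$, so that $\mathcal I_{j^\star}\ge\mathcal I/J$. Let $G$ be the event that

- every clean block $j$ has $\beta^\star\in C_j$ and half-width at most $3J(n\mathcal I_j)^{-1/2}$, and
- block $j^\star$ is clean.

By Chebyshev's inequality, the oracle for block $j$ is within $J(n\mathcal I_j)^{-1/2}$ of $\beta^\star$ except with probability $J^{-2}$. By Theorem 4.2(i), the first requirement therefore fails with probability at most $1/J+o(1)$. By Lemma A.2(i), the second fails with probability at most $\lambda/J+o(1)$.

Let $N_D=\sum_t\mathbb 1(D_t)$, and suppose $G$ occurs. The kept intervals are disjoint, so at most one contains $\beta^\star$. Each of the others comes from a different block that is not clean. Hence at most $1+N_D$ intervals are kept.

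By construction, some kept interval intersects $C_{j^\star}$ and is no longer than it. Its center is within three half-widths of $C_{j^\star}$ from $\beta^\star$, hence within $9J^{3/2}(n\mathcal I)^{-1/2}$. Therefore

$$
P\big(\sqrt{n\mathcal I}\,|\hat\beta-\beta^\star|\le9J^{3/2}\big)\ge E\frac1{1+N_D}-\frac{1+\lambda}J-o(1).
$$

On $\mathcal P_{\rm ind}$ the events $D_t$ are independent. By Lemma A.2(i), $N_D$ is stochastically dominated by a binomial variable with $T$ trials and success probability $\{1+o(1)\}q^n$. This variable converges in law to $\mathrm{Poisson}(\lambda)$. Thus, uniformly over $\mathcal P_{\rm ind}$,

$$
\liminf_{n\to\infty}E\frac1{1+N_D}\ge\sum_{l=0}^\infty\frac{e^{-\lambda}\lambda^l}{(l+1)!}=\frac{1-e^{-\lambda}}\lambda .
$$

Letting $J\to\infty$ completes the proof. ∎
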